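# A Bishop–Gromov Inequality for Robust and Partial Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

In $\lambda$-robust optimal transport, a unit of mass is moved only if moving it adds at most $\lambda$ to the cost. We ask how fast the optimal plan can change as $\lambda$ grows.

Let the source be Lebesgue measure on a convex subset of $\mathbb R^d$, or the volume of a complete $d$-manifold with nonnegative Ricci curvature. Let the cost be the $p$th power of the distance, with $p\ge2$. We prove that, for every finite compactly supported target on that space, the mass transported at $\lambda=r^p$, divided by $r^d$, is nonincreasing in $r$. The inequality is sharp and extends to negative Ricci lower bounds. For one heavy atom it is the Bishop–Gromov theorem.

For bounded, compactly supported source densities in $\mathbb R^d$, the argument has two further consequences. If $p>1$, the transported mass is Lipschitz in $\log\lambda$. If $p=2$ and the target has $n$ atoms in a fixed bounded set, the mean distance by which points are re-routed, summed over all $\lambda$, is bounded independently of $n$. In contrast, individual points of a uniform square can be re-routed $2^{\Omega(n)}$ times.

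## 1 Introduction

A *partial transport plan* between measures $\mu$ and $\nu$ on a metric space $X$ is a measure $\tau$ on $X\times X$ whose marginals are at most $\mu$ and $\nu$. Write $M(\tau)$ for its mass and $¢(\tau)=\int\operatorname{dist}(a,b)^p\,d\tau$ for its cost. A *$\lambda$-ROT plan* attains
$$G(\lambda)=\max_\tau\ \big(\lambda M(\tau)-¢(\tau)\big).$$
For probability measures, such a plan minimizes the robust cost $¢(\tau)+\lambda(1-M(\tau))$. It is also the cheapest partial plan of its own mass. Let $\alpha(\lambda)=\operatorname{MaxCover}(\lambda)$ be the largest mass of a $\lambda$-ROT plan. When $\lambda$ is used to reject outliers, $\alpha(\lambda)$ is the mass classified as inliers.

**Related work.** The theory of partial transport is due to Caffarelli and McCann [4] and Figalli [7]. For discrete $\nu$, Agarwal, Raghvendra, Shirzadian and Yao [1] describe $\lambda$-ROT plans by *restricted Voronoi diagrams*, in which each weighted Voronoi cell is clipped to a ball. They show that $\operatorname{MaxCover}$ is nondecreasing, and they solve partial transport by searching over $\lambda$.

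Their description raises a question: *can the interaction of many cells make the diagram grow faster than a single ball?* A growing cell pushes its neighbors, which must expand to keep their mass. A small ball can then expand much faster than a large one, and the total surface area of the balls has no bound independent of their number.

**Our contributions.** We work with a reference measure $\sigma$ in one of two settings.

- **(E)** $X\subseteq\mathbb R^d$ is closed and convex with nonempty interior, $\sigma$ is a positive multiple of Lebesgue measure on $X$, and $V(r)=r^d$.
- **(R)** $X$ is a complete connected Riemannian manifold without boundary, of dimension $d\ge2$, with $\operatorname{Ric}\ge-(d-1)K$ for some $K\ge0$. Here $\sigma$ is its volume, and $V(r)$ is the volume of an $r$-ball in the simply connected $d$-dimensional space of curvature $-K$.

Put $c_p=1$ for $p\ge2$, and $c_p=p^2/(4(p-1))$ for $1<p<2$.

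**Theorem 1.1 (Growth of the transported mass).** *In setting (E) or (R), let $\mu=\sigma$, and let $\nu$ be any finite compactly supported measure on $X$. If $p\ge2$, then*
$$r\longmapsto\frac{\alpha(r^p)}{V(r)}\qquad\text{is nonincreasing on }(0,\infty).$$
*If $1<p<2$, then in setting (E), or in (R) with $K=0$, the ratio $\alpha(r^p)/r^{c_pd}$ is nonincreasing.*

If $\nu$ is one sufficiently heavy atom, then $\alpha(r^p)$ is the volume of the $r$-ball around it. The first statement therefore contains the Bishop–Gromov theorem for these curvature bounds, and it is an equality in the model space.

For the next two results, $\mu$ and $\nu$ are compactly supported probability measures on $\mathbb R^d$, and $\mu$ has a bounded density $\rho$. Let $X$ be the convex hull of the two supports, $\Delta$ its diameter, and $\kappa=\|\rho\|_\infty\operatorname{vol}(X)$. The support of $\mu$ need not be convex or connected.

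**Theorem 1.2 (Bounded densities).** *Let $p>1$ and $\gamma=c_pd\kappa/p$. For $0<\lambda_0<\lambda_1$,*
$$\alpha(\lambda_1)-\alpha(\lambda_0)\le\gamma\ln(\lambda_1/\lambda_0).$$
*Moreover, let $\lambda>0$ and $0<\varepsilon<\gamma$. If the robust cost of $\tau$ is at most $1+\varepsilon$ times the optimum, then $|M(\tau)-\alpha(\lambda)|\le2\sqrt{\gamma\varepsilon}$.*

Thus any relative approximation algorithm for robust transport, such as that of [1], also estimates the inlier mass, uniformly in $\lambda$.

Now let $p=2$, and let $\nu$ be supported on a set $B$ of $n$ points, called *sites*. Let $T_\lambda(a)$ be the site to which $a$ is sent, with $T_\lambda(a)=a$ if $a$ is not transported. The *recourse* over an interval $I$ is
$$\operatorname{Rec}(I)=\sup\sum_j\|T_{\lambda_j}-T_{\lambda_{j-1}}\|_{L^1(\mu)},$$
where the supremum is over finite increasing sequences in $I$. It measures the re-routing needed to keep the plan exactly optimal throughout $I$.

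**Theorem 1.3 (Recourse).** *Let $p=2$, let $\nu$ be discrete, and let $W_2$ be the 2-Wasserstein distance between $\mu$ and $\nu$.*

1. *$\operatorname{Rec}([0,\infty))\le W_2\sqrt{d\kappa\ln(1+\Delta^2/W_2^2)}\le\Delta\sqrt{d\kappa}$.*
2. *If $\mu$ is uniform on a convex body containing $B$, then $\operatorname{Rec}([r_0^2,r_1^2])\le d\int_{r_0}^{r_1}\alpha(r^2)\,dr$ for $0<r_0<r_1$. Equality holds for a single site whose $r_1$-ball lies in the body.*
3. *There are planar instances with $\Delta\le4$, arbitrarily large $\kappa$, and recourse $\Omega(\sqrt\kappa)$.*

These bounds concern an average point. Individual points can behave very differently.

**Theorem 1.4 (Exponentially many changes).** *Let $p=2$, and let $\mu$ be uniform on a square. For every $k\ge1$ there is a distribution $\nu$ on $4k+1$ sites in the square such that $\lambda\mapsto T_\lambda(a)$ changes value at least $2^{k-1}$ times for all $a$ in a set of positive measure.*

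### 1.1 Comparison with prior work

First, the closest result is that of Dávila and Kim [6, Theorem 4.5(4)]. They prove that $\alpha$ is Lipschitz for the quadratic cost. They require smooth connected domains that are separated by a hyperplane and lie at positive distance, with both densities bounded above and below. Theorem 1.2 implies their statement, because $\alpha$ vanishes near $0$ when the supports are at positive distance. It needs no separation, no lower density bound and no regularity of the target. Theorem 1.1 gives the sharp growth rate.

Second, the classical proof of Bishop–Gromov shows that boundary area divided by $V'(r)$ is nonincreasing. Kneser's inequality [10] gives the same for Euclidean parallel sets. This stronger monotonicity is false for $\alpha$, even with two sites (Remark 3.3), so a different argument is needed. Ours uses the known fact that cell masses respond to weights through a graph Laplacian [9, 11]. The new ingredient is a choice of test function and vector field that bounds the effective conductance of this graph sharply.

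Third, general stability estimates for transport maps are of Hölder type; see Ford [8] and the work of Mérigot discussed there. A Hölder estimate alone does not bound the length of a path. Our Lemma 4.1 has the square-root form of their coercivity estimates. It can be summed because the quantity under the root is a product of two monotone increments.

Finally, exponentially long sequences of augmentations in networks go back to Zadeh [13]. Theorem 1.4 realizes his doubling idea with a uniform planar source.

## 2 Restricted Voronoi Diagrams as the Cap Grows

In this section, we set up the comparison between the diagrams at two values of $\lambda$. Throughout, $p>1$, we are in setting (E) or (R), $\mu\le\sigma$, and $\nu$ has finite support $B\subset X$. Lemmas 2.1 and 2.2 are proved in Appendix A.

**Notation.** For $b\in B$, let
$$s_b=\operatorname{dist}(\cdot,b),\qquad e_b=\nabla s_b,\qquad w_b=s_b^{p-1}e_b.$$
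Given weights $y:B\to\mathbb R$, put $f_b=y(b)-s_b^p$. An extra index $\circ$ represents untransported mass, with $f_\circ=s_\circ=0$ and $w_\circ=0$. The restricted Voronoi cell of $b$ is $RV_y(b)=\{f_b=\max_if_i\}$, where $i$ ranges over $B\cup\{\circ\}$. Let $m_b(y)=\mu(RV_y(b))$.

A site is *balanced* if $m_b(y)=\nu(b)$ and *surplus* if $m_b(y)<\nu(b)$. We call $y$ *$\lambda$-valid* if $y\le\lambda$, every site is balanced or surplus, and every surplus site has weight $\lambda$.

The next lemma adapts the characterization in [1] and the monotonicity results in [4, 6] to our setting.

**Lemma 2.1 (Monotone weights).** *For $i\ne j$, the set $\{f_i=f_j\}$ is $\sigma$-null. Any $\lambda$-valid weights induce the unique $\lambda$-ROT plan. One can choose $\lambda$-valid weights $y_\lambda$, positive when $\lambda>0$, such that for $\lambda_0<\lambda_1$,*
$$0\le y_{\lambda_1}-y_{\lambda_0}\le\lambda_1-\lambda_0,\qquad m_b(y_{\lambda_1})\ge m_b(y_{\lambda_0})\quad(b\in B).$$

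Let $\Omega_\lambda=\bigcup_bRV_{y_\lambda}(b)$. By the lemma, $\alpha(\lambda)=\mu(\Omega_\lambda)$ and $\sigma(\Omega_\lambda)$ are continuous in $\lambda$. The mass of a $\lambda$-ROT plan is a subgradient of the convex function $G$, so $G'=\alpha$.

The geometry of $X$ enters through the following lemma.

**Lemma 2.2 (Comparison).** *The function $\omega=V/V'$ is increasing and concave, with $\omega(0)=0$. For every $b\in X$ and every compactly supported Lipschitz function $\chi\ge0$,*
$$-\int\omega(s_b)\langle\nabla\chi,e_b\rangle\,d\sigma\le\int\chi\,d\sigma.\tag{1}$$

**Interpolating between two diagrams.** Fix $0\le\lambda_0<\lambda_1$, and put $h=\lambda_1-\lambda_0$. Define
$$u_b=y_{\lambda_1}(b)-y_{\lambda_0}(b),\qquad u_\circ=0,\qquad\delta_b=m_b(y_{\lambda_1})-m_b(y_{\lambda_0}).$$
Then $\delta:=\sum_b\delta_b$ equals $\alpha(\lambda_1)-\alpha(\lambda_0)$.

To avoid regularity questions about cell boundaries, we use the standard entropic smoothing. For $t\in[0,1]$, let $f_i^t$ correspond to the weights $y_{\lambda_0}+tu$. For $0<\eta\le1$, put
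$$\pi_i=\frac{e^{f_i^t/\eta}}{\sum_je^{f_j^t/\eta}},\qquad c_{ij}=\frac{\pi_i\pi_j}{\eta}.$$
For a quantity $g$ indexed by $B\cup\{\circ\}$, write $[g]_{ij}=g_i-g_j$. For $F_{ij}$ symmetric in $i$ and $j$, define
$$\mathcal E_\mu(F)=\sum_{\{i,j\}}\int_0^1\!\!\int_Xc_{ij}F_{ij}\,d\mu\,dt,$$
where the sum is over unordered pairs of distinct indices. Define $\mathcal E_\sigma$ in the same way.

**Lemma 2.3 (Two energy estimates).** *As $\eta\to0$, the following hold.*

*(a) For numbers $g_i$ with $g_\circ=0$, we have $\mathcal E_\mu([g][u])\to\sum_bg_b\delta_b$. In particular, $\lim\mathcal E_\mu([u]^2)\le h\delta$.*

*(b) Let $0\le k_b\le k^*$, $Y_b=k_b\,\omega(s_b)e_b$ and $Y_\circ=0$. Then*
$$\limsup\mathcal E_\sigma\big(\langle[Y],[w]\rangle\big)\le\frac{k^*}{p}\,\sigma(\Omega_{\lambda_1}).$$

*Proof.* Differentiating the definition of $\pi_i$ gives
$$\partial_t\pi_i=\sum_jc_{ij}(u_i-u_j),\qquad\nabla\pi_i=-p\sum_jc_{ij}(w_i-w_j).\tag{2}$$
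Since ties are null, $\pi_b$ converges almost everywhere to the indicator of the cell of $b$. It is dominated by $e^{f_b^1}$. This function is integrable, because $p>1$ and volumes of balls grow at most exponentially.

The first identity in (2) gives
$$\mathcal E_\mu([g][u])=\sum_bg_b\int\big(\pi_b|_{t=1}-\pi_b|_{t=0}\big)\,d\mu.$$
Dominated convergence proves the limit in (a). The bound follows from $u_b\le h$ and $\delta_b\ge0$.

For fixed $\eta$, both $\pi_b$ and $\nabla\pi_b$ decay faster than any exponential of $s_b$. Hence (1) applies to $\chi=\pi_b$ after a cutoff. Multiply it by $k_b$, sum over $b$, and use the second identity in (2):
$$p\sum_{\{i,j\}}\int c_{ij}\langle Y_i-Y_j,w_i-w_j\rangle\,d\sigma\le k^*\int\sum_b\pi_b\,d\sigma.$$
Since $u\ge0$, the right side is largest at $t=1$, where it tends to $k^*\sigma(\Omega_{\lambda_1})$. Integrating in $t$ proves (b). ∎

## 3 Growth of the Transported Mass

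In this section, we prove Theorems 1.1 and 1.2. The argument has three steps.

1. **Detect the new mass.** Only surplus sites gain mass, and their balls all have the largest radius $R=\lambda_0^{1/p}$. Testing Lemma 2.3(a) with a function $U$ of the radius therefore gives $U(R)\delta$.
2. **Bound the energy of the test function.** We choose each $k_b$ as a function of the radius, so that $[U]^2\le\langle[Y],[w]\rangle$ wherever two cells meet.
3. **Combine the estimates.** Cauchy–Schwarz then bounds $\delta/h$ in terms of the covered volume.

### 3.1 A two-point inequality

For $p\ge2$, define
$$k(r)=\frac{r^{p-1}}{\omega(r)},\qquad U(r)=r^{p-1}.$$
For $1<p<2$, we consider only the case $\omega(r)=r/d$, and define
$$k(r)=1,\qquad U(r)=\sqrt{r^p/(c_pd)}.$$
In both cases $U$ is strictly increasing. The function $k$ is nondecreasing, since $\omega(r)/r$ is nonincreasing. In both cases,
$$\frac{k(r)}{U(r)^2}=\frac{c_p}{r^{p-1}\omega(r)}.\tag{3}$$

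**Lemma 3.1.** *Fix $\psi\ge0$. Put $r(s)=(s^p+\psi)^{1/p}$ and $\varphi(s)=k(r(s))\,\omega(s)$, with $\varphi(0)=0$. For all $s_1,s_2\ge0$,*
$$\big(\varphi(s_1)-\varphi(s_2)\big)\big(s_1^{p-1}-s_2^{p-1}\big)\ge\big(U(r(s_1))-U(r(s_2))\big)^2.$$

*Proof.* The three functions involved are continuous on $[0,\infty)$ and smooth on $(0,\infty)$. By Cauchy–Schwarz on the interval between $s_1$ and $s_2$, it suffices to prove that, for $s>0$,
$$\varphi'(s)\cdot(p-1)s^{p-2}\ge\Big(\frac{d}{ds}U(r(s))\Big)^2.\tag{4}$$
Write $r=r(s)$ and $x=s/r\le1$, so that $r'(s)=x^{p-1}$.

Suppose $p\ge2$. Concavity gives $\omega(s)\ge x\,\omega(r)$ and $\omega'(s)\ge\omega'(r)\ge0$. Therefore
$$\begin{aligned}\varphi'(s)&=k'(r)x^{p-1}\omega(s)+k(r)\omega'(s)\\&\ge x^p\,(k\omega)'(r)=(p-1)x^pr^{p-2}.\end{aligned}$$
The left side of (4) is thus at least $(p-1)^2x^{2p-2}r^{2p-4}$, which equals the right side.

Suppose $1<p<2$. The left side of (4) is $(p-1)x^{p-2}r^{p-2}/d$, and the right side is $x^p$ times this quantity. ∎

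### 3.2 The differential inequality

Let $D^+$ denote the upper right derivative.

**Lemma 3.2.** *Suppose that $p\ge2$, or that $1<p<2$ and $\omega(r)=r/d$. For every $R>0$,*
$$D^+_R\,\alpha(R^p)\le c_p\,\frac{V'(R)}{V(R)}\,\sigma(\Omega_{R^p}).$$

*Proof.* Let $\lambda_0=R^p$ and $r_b=y_{\lambda_0}(b)^{1/p}\in(0,R]$. Set $k_b=k(r_b)$, $U_b=U(r_b)$ and $k_\circ=U_\circ=0$. Define $Y$ as in Lemma 2.3(b), with $k^*=k(R)$. Since the $e_b$ are unit vectors almost everywhere,
$$\langle Y_i-Y_j,w_i-w_j\rangle\ge q_{ij}:=\big(k_i\omega(s_i)-k_j\omega(s_j)\big)\big(s_i^{p-1}-s_j^{p-1}\big).$$

For $i\ne j$, put
$$\Gamma_{ij}=2\max_lf_l^0-f_i^0-f_j^0\ge0.$$
This function is continuous. At least one of $i,j$ is a site $b$, and $\Gamma_{ij}\ge s_b^p-\lambda_0$, so its sublevel sets are compact. At a zero of $\Gamma_{ij}$, the functions $f_i^0$ and $f_j^0$ have a common value $\psi\ge0$, which is $0$ if one index is $\circ$. Lemma 3.1 then gives $q_{ij}\ge(U_i-U_j)^2$ at that point.

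Fix $\theta\in(0,1)$. We claim that there is $\zeta>0$ such that, for all pairs,
$$q_{ij}\ge(1-\theta)(U_i-U_j)^2\quad\text{on }\{\Gamma_{ij}\le\zeta\}.\tag{5}$$
If $U_i\ne U_j$, this follows from continuity and compactness. If $U_i=U_j$, then both indices are sites and $k_i=k_j$, so $q_{ij}\ge0$ everywhere.

Now take $\lambda_1=\lambda_0+h$ with $0<h\le\zeta/4$. On $\{\Gamma_{ij}>\zeta\}$,
$$c_{ij}\le\eta^{-1}e^{-(\Gamma_{ij}-2h)/\eta}\le\eta^{-1}e^{-\Gamma_{ij}/(2\eta)}.$$
This tends to $0$ with $\eta$, and it is at most $(4/\zeta)e^{-\Gamma_{ij}/4}$. By dominated convergence, these regions contribute $o(1)$ to both $\mathcal E_\sigma([U]^2)$ and $\mathcal E_\sigma(\langle[Y],[w]\rangle)$. Using $\mu\le\sigma$, inequality (5) and Lemma 2.3(b), we obtain
$$\limsup_{\eta\to0}\mathcal E_\mu([U]^2)\le\frac{k(R)\,\sigma(\Omega_{\lambda_1})}{p(1-\theta)}.$$

If $\delta_b>0$, then $b$ is surplus at $\lambda_0$, so $r_b=R$. Hence $\sum_bU_b\delta_b=U(R)\delta$. Lemma 2.3(a) and Cauchy–Schwarz give
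$$U(R)^2\delta^2=\lim_{\eta\to0}\mathcal E_\mu([U][u])^2\le h\delta\cdot\frac{k(R)\,\sigma(\Omega_{\lambda_1})}{p(1-\theta)}.$$
By (3), this yields
$$\frac\delta h\le\frac{c_p\,\sigma(\Omega_{\lambda_1})}{(1-\theta)\,pR^{p-1}\omega(R)}.$$
Let $h\to0$ and then $\theta\to0$, and use $d\lambda/dR=pR^{p-1}$. ∎

### 3.3 Putting Everything Together

*Proof of Theorems 1.1 and 1.2.* First suppose that $\nu$ has finite support. A continuous function whose upper right derivative is everywhere nonpositive is nonincreasing.

If $\mu=\sigma$, then $\sigma(\Omega_\lambda)=\alpha(\lambda)$, so Lemma 3.2 shows that $\alpha(r^p)/V(r)^{c_p}$ is nonincreasing. For Theorem 1.2, let $\sigma$ be $\|\rho\|_\infty$ times Lebesgue measure on $X$. Then $\sigma(\Omega_\lambda)\le\kappa$, so $\alpha(\lambda)-\gamma\ln\lambda$ is nonincreasing.

For general $\nu$, form a finitely supported measure $\nu_l$ by moving each point of its support, within that support, by at most $1/l$. Plans transfer between $\nu$ and $\nu_l$ in both directions, by pushing forward and by disintegrating. Only pairs of cost at most $\lambda$ matter, so the corresponding values satisfy $G_l(\lambda)\to G(\lambda)$.

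These functions are convex, so $G_l'\to G'$ wherever $G$ is differentiable. The relevant monotonicity statement therefore holds for $G'$ on a dense set. It excludes jumps of $G'$, so $G$ is continuously differentiable on $(0,\infty)$. Every $\lambda$-ROT plan then has mass $G'(\lambda)$, and the monotonicity holds everywhere.

It remains to treat approximate plans. The optimal robust cost is at most $\lambda$, so the hypothesis gives $\lambda M(\tau)-¢(\tau)\ge G(\lambda)-\varepsilon\lambda$. For $x>-1$, use $\tau$ as a competitor at $\lambda(1+x)$:
$$\begin{aligned}x\big(M(\tau)-\alpha(\lambda)\big)&\le\varepsilon+\int_0^x\big(\alpha(\lambda(1+z))-\alpha(\lambda)\big)\,dz\\&\le\varepsilon+\gamma\int_0^x\ln(1+z)\,dz\le\varepsilon+\gamma x^2.\end{aligned}$$
Taking $x=\pm\sqrt{\varepsilon/\gamma}$ completes the proof. ∎

**Remark 3.3.** In $\mathbb R^2$ with $p=2$, the analogue of area monotonicity would say that $\alpha$ is concave in $\lambda$. To see that this fails, let $\mu$ be Lebesgue measure. Place a very heavy site at the origin and a site of mass $\pi$ at distance $3$.

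For $1\le\lambda\le4$, we have $\alpha(\lambda)=\pi\lambda+\pi$. At $\lambda=16$, the second cell has positive area inside the first disc, so $\alpha(16)<17\pi$. Concavity would then force $\alpha(\lambda)<\pi\lambda$ beyond a threshold that does not depend on the heavy mass. But $\alpha(\lambda)\ge\pi\lambda$ as long as the heavy site is surplus.

## 4 Re-routing Along the Path of Optimal Plans

In this section, $p=2$ and $X$ is Euclidean. We first bound the recourse and then construct the instance of Theorem 1.4. The remaining proofs are in Appendix B.

### 4.1 Upper bounds

**Lemma 4.1.** *With the notation of Section 2,*
$$\|T_{\lambda_1}-T_{\lambda_0}\|_{L^1(\mu)}^2\le\tfrac d2\,\sigma(\Omega_{\lambda_1})\,h\delta.$$

*Proof.* Here $w_b(a)=a-b$. At $t=0$ and $t=1$, the average $\sum_i\pi_iw_i$ converges in $L^1(\mu)$ to $a-T_{\lambda_0}(a)$ and $a-T_{\lambda_1}(a)$, respectively. By (2), its $t$-derivative is $\sum_{\{i,j\}}c_{ij}[u]_{ij}[w]_{ij}$. Cauchy–Schwarz therefore gives
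$$\|T_{\lambda_1}-T_{\lambda_0}\|_{L^1(\mu)}^2\le\limsup_{\eta\to0}\mathcal E_\mu([u]^2)\,\mathcal E_\sigma(|[w]|^2).$$
Apply Lemma 2.3 with $k_b=d$, for which $Y=w$. ∎

*Proof of Theorem 1.3, parts 1 and 2.* Refining a partition cannot decrease the sum that defines the recourse, so we may let the mesh tend to zero.

At $\lambda=\Delta^2$, either all sites are balanced or the ball of a surplus site covers $X$. Hence $\alpha(\Delta^2)=1$, the plan is constant from then on, and
$$\int_0^{\Delta^2}(1-\alpha)\,d\lambda=\Delta^2-G(\Delta^2)=W_2^2.$$
Consider a partition $(\lambda_j)$ of $[0,\Delta^2]$, with increments $h_j$ in $\lambda$ and $\delta_j$ in $\alpha$. Put $z_j=1-\alpha(\lambda_j)+W_2^2/\Delta^2$. Then
$$\Big(\sum_j\sqrt{h_j\delta_j}\Big)^2\le\Big(\sum_jh_jz_j\Big)\Big(\sum_j\frac{\delta_j}{z_j}\Big)\longrightarrow2W_2^2\ln\Big(1+\frac{\Delta^2}{W_2^2}\Big).$$
Lemma 4.1, with $\sigma(\Omega_\lambda)\le\kappa$, proves part 1.

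For part 2, take $\sigma=\mu$. Theorem 1.1 gives
$$\delta\le\alpha(\lambda_1)\big(1-(\lambda_0/\lambda_1)^{d/2}\big)\le\frac{d\,\alpha(\lambda_1)\,h}{2\lambda_0}.$$
By Lemma 4.1, each step contributes at most $d\,\alpha(\lambda_1)h/(2\sqrt{\lambda_0})$. The sums of these terms converge to the stated integral.

For a single site, $\alpha(r^2)$ is proportional to $r^d$, and a point at distance $r$ jumps once, by $r$. This gives equality. ∎

### 4.2 Exponentially many changes

A *cut* $(v,m)$ of a planar convex body removes the part of area $m$ on which $\langle v,\cdot\rangle$ is smallest. Here we measure masses in units of area. The construction has three steps.

1. **Drive one cell.** Two growing cells squeeze a balanced cell, so its width varies monotonically with $\lambda$.
2. **Simulate cuts.** Replacing the balanced site by a tight cluster applies any fixed sequence of cuts to its cell.
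3. **Fold.** Four cuts double the number of times the remaining shape oscillates.

Step 2 is a degeneration in the spirit of the Knothe limit in [5] and the hierarchical Laguerre tessellations in [3].

**Lemma 4.2 (Simulating cuts).** *Let $\mu$ be uniform on a square, and let $o$ be an interior site. Let $(v_1,m_1),\dots,(v_l,m_l)$ be cuts with $\sum_jm_j<\nu(o)$. Replace $o$ by the sites $b_0=o$ and $b_j=b_{j-1}+\varepsilon^jv_j$ for $1\le j\le l$. Give $b_{j-1}$ mass $m_j$, and give $b_l$ the rest of $\nu(o)$.*

*Suppose that $o$ is balanced at $\lambda$ in the original instance, with cell $C$. As $\varepsilon\to0$, the cell of $b_l$ at $\lambda$ converges in measure to what remains of $C$ after the successive cuts.*

Let $Q(z)=[-e^z,e^z]\times[-e^{-z},e^{-z}]$.

**Lemma 4.3 (Folding).** *Let $Z\subset\mathbb R\setminus\{0\}$ be finite, let $c\in\mathbb R$, and let $L$ be an invertible linear map. There are four cuts and an invertible linear map $L'$ such that, for every $z\in Z$, the cuts turn $LQ(z)$ into $L'Q(c-|z|)$.*

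*Proof of Theorem 1.4.* Take the square $[-3,3]^2$. Put a site $o$ of mass $1$ at the origin, and sites of mass $35/2$ at $(\pm1,0)$.

For $x\in[1/4,1/2]$, choose $\varrho=\varrho(x)$ so that
$$C_x=\{a:|a_1|\le x,\ |a|\le\varrho\}$$
has area $1$. Then $1/\pi\le\varrho^2\le x^2+1/(16x^2)\le5/4$. Since $1/\pi>5/16$, the set $C_x$ contains $[-x,x]\times[-1/4,1/4]$.

Give $o$ weight $\varrho^2$, and give the other two sites weight $\lambda(x)=\varrho^2+1-2x$. The cell of $o$ is then $C_x$. Each other cell has area at most $7\pi/4<35/2$, so these weights are $\lambda(x)$-valid. Also, $\lambda(x)$ is strictly decreasing, because $\varrho(x)$ is nonincreasing.

Cutting area $3/8$ from the top and from the bottom of $C_x$ leaves
$$[-x,x]\times\Big[-\frac1{16x},\frac1{16x}\Big].$$
For $x=e^z/3$ and $|z|\le1/4$, this is a fixed linear image of $Q(z)$.

Let $\zeta=2^{-k-2}$ and $Z_j=\{\pm\zeta,\pm3\zeta,\dots,\pm(2^j-1)\zeta\}$. For $j\ge2$, the map $z\mapsto2^{j-1}\zeta-|z|$ turns one monotone traversal of $Z_j$ into two monotone traversals of $Z_{j-1}$.

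Apply Lemma 4.3 for $j=k,\dots,2$. As $z$ traverses $Z_k$, the final remainder switches between $LQ(\zeta)$ and $LQ(-\zeta)$ at least $2^{k-1}$ times, for a fixed invertible $L$.

We have used $4k-2$ cuts, so Lemma 4.2 gives an instance with $4k+1$ sites. Only finitely many values of $\lambda$ are involved. We can therefore choose $\varepsilon$ so that the errors in measure sum to less than the area of $L(Q(\zeta)\setminus Q(-\zeta))$. A subset of that region of positive measure then enters or leaves the last cell at least $2^{k-1}$ times. ∎

## 5 Conclusion

For $p\ge2$, in settings (E) and (R), the relative growth rate of the transported mass is at most that of a ball in the model space. We do not know whether the factor $c_p$ can be removed for $1<p<2$, and our argument gives no bound at $p=1$.

The clusters in Theorem 1.4 are extremely tight. The theorem leaves open how many changes can occur when the sites have polynomial spread. This matters for extending algorithms that compute all partial transports, such as [2], to the semi-discrete setting.

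## A Missing Proofs from Section 2

*Proof of Lemma 2.1.* For almost every $a$, we have $|e_b|=1$ and $b=\exp_a(-s_be_b)$. Since $p>1$, the vector $w_b(a)$ is nonzero and determines $b$. Thus $\nabla(f_i-f_j)\ne0$ almost everywhere. A locally Lipschitz function has zero gradient almost everywhere on its zero set, so ties are null. In particular, each $m_b$ is continuous in $y$.

If $y\le\lambda$, then every partial plan satisfies
$$\begin{aligned}\lambda M(\tau)-¢(\tau)&=\int\big(\lambda-y(b)+f_b(a)\big)\,d\tau\\&\le\sum_b(\lambda-y(b))\nu(b)+\int\max_if_i\,d\mu.\end{aligned}$$
For valid $y$, the plan that sends $RV_y(b)$ to $b$ attains equality. Conversely, equality forces $\tau$ to respect the cells and to transport all the mass where $\max_if_i>0$. Since ties are null, the optimal plan is unique.

Now let
$$\mathcal F_\lambda=\{y\le\lambda:\ m_b(y)\le\nu(b)\text{ for all }b\}.$$
This set is closed and contains $0$. It is also closed under pointwise maxima, because raising other weights shrinks a cell. Hence it has a greatest element $y_\lambda$, obtained by maximizing $\sum_by(b)$ over its nonnegative part.

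A surplus site of weight below $\lambda$ could have its weight raised slightly, so $y_\lambda$ is valid. If $\lambda>0$, each site has either weight $\lambda$ or a cell of positive mass. Thus $y_\lambda>0$.

Let $h=\lambda_1-\lambda_0$. Clearly $y_{\lambda_0}\in\mathcal F_{\lambda_1}$. Also $y_{\lambda_1}-h\in\mathcal F_{\lambda_0}$, since lowering all weights equally shrinks every cell. These two facts give $0\le y_{\lambda_1}-y_{\lambda_0}\le h$.

A site that is balanced at $\lambda_1$ has not lost mass. A site that is surplus at $\lambda_1$ has weight $\lambda_1$, so its weight rose by the largest possible amount $h$. Its cell has therefore not shrunk. ∎

*Proof of Lemma 2.2.* If $V$ is proportional to $r^d$, then $\omega(r)=r/d$. Otherwise, rescale so that $K=1$. Then
$$\omega(r)=\int_0^r\Big(\frac{\sinh s}{\sinh r}\Big)^{d-1}ds,\qquad\omega'(r)=1-(d-1)\,\omega(r)\coth r.$$
Substituting $x=\sinh s/\sinh r$ gives
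$$\omega(r)\coth r=\int_0^1x^{d-1}\sqrt{\frac{1+\sinh^2r}{1+x^2\sinh^2r}}\,dx.$$
This increases with $r$ and is less than $\int_0^1x^{d-2}dx=1/(d-1)$. Hence $\omega'$ is positive and decreasing.

In setting (E), inequality (1) follows from the divergence theorem applied to $\chi(a)(a-b)/d$. The boundary term has the right sign because $X$ is convex and $b\in X$.

In setting (R), we use the weak form of Laplacian comparison [12, Chapter I]. It states that, for compactly supported Lipschitz $\xi\ge0$,
$$-\int\langle\nabla\xi,\nabla s_b\rangle\,d\sigma\le\int\xi\,\frac{V''}{V'}(s_b)\,d\sigma.$$
Take $\xi=\chi\,\omega(s_b)$, and use $\omega'+\omega V''/V'=1$. ∎

## B Missing Proofs from Section 4

*Proof of Lemma 4.2.* Take any sequence $\varepsilon\to0$. Pass to a subsequence along which the valid weights, which lie in $[0,\lambda]$, converge. Give $o$ the largest limiting weight in the cluster.

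Since ties are null, the union of the cluster's cells converges in measure to the resulting cell of $o$. The other cells converge as well. The limiting weights are valid for the original instance: the mass constraints pass to the limit, and if the weight of $o$ is below $\lambda$, then all cluster sites are eventually balanced. By uniqueness of the plan, the limiting cell is $C$.

Pass to a further subsequence so that the indicator of the cell of $b_j$ converges weakly-$*$ to some $\chi_j$. Then $\sum_j\chi_j=\mathbf 1_C$. Each $\int\chi_j$ is at most $\nu(b_j)$, and the totals agree, so $\int\chi_j=\nu(b_j)$.

Let $j<j'$. Points $a$ and $a'$ in the cells of $b_j$ and $b_{j'}$ satisfy $\langle a'-a,b_{j'}-b_j\rangle\ge0$. Dividing by $\varepsilon^{j+1}$ and passing to the limit gives
$$\iint\chi_j(a)\,\chi_{j'}(a')\,\langle a-a',v_{j+1}\rangle_+\,da\,da'=0.$$
Thus $\chi_0$ precedes all the others in direction $v_1$. It must therefore be the indicator of the piece removed by the first cut. Induction identifies every $\chi_j$.

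The limit does not depend on the subsequence. Finally, weak convergence of indicators to an indicator implies convergence in measure. ∎

*Proof of Lemma 4.3.* Invertible linear maps carry cuts to cuts, so we may assume that $L$ is the identity. Use the coordinates $x_\pm=(a_1\pm a_2)/2$, and put $q=e^{-|z|}<1$. Choose $\beta>0$ such that
$$\beta/q\le\tfrac12\min\{q,\ q^{-1}-q\}\qquad\text{for all }z\in Z.$$

The part of $Q(z)$ with $|x_-|\le\beta/q$ is
$$\{|x_-|\le\beta/q,\ |x_+\mp x_-|\le q\},$$
with the upper sign when $z>0$. Its area is $8\beta$, independently of $z$. By central symmetry, it is produced by two fixed cuts, from opposite sides, in the direction of $x_-$.

The part of this set with $|x_+|\le q/2$ is
$$\{|x_+|\le q/2,\ |x_-|\le\beta/q\}.$$
Its area is $4\beta$, so it is produced by two further fixed cuts. In the coordinates $(2x_+,x_-/\beta)$, it is $Q(-|z|)$. This is a fixed diagonal image of $Q(c-|z|)$. ∎

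*Proof of Theorem 1.3, part 3.* Let $n\ge3$ and $\ell=1/(8n^2)$. Take $\mu$ uniform on $[0,1]\times[-\ell,\ell]$. For $1\le i\le n$, put a site $b_i=(2+i/n,(-1)^i)$ of mass $1/n$. Then $\Delta\le4$ and $\kappa=\Theta(n^2)$.

Fix $1\le j\le n-1$, and put $x_i=1-(j-i)/n$ for $0\le i\le j$. Choose $y(b_1)$ so that its disc covers mass $j/n$. For $1\le i<j$, choose $y(b_{i+1})$ so that $f_{b_i}=f_{b_{i+1}}$ at $(x_i,0)$. These weights increase with $i$.

Inside the strip, the circle around $b_1$ stays within $4\ell\le1/(4n)$ of the line $a_1=x_0$. The $i$th bisector stays within $2n\ell=1/(4n)$ of the line $a_1=x_i$. These curves are therefore disjoint and ordered from left to right. They bound $j$ cells, each of mass $1/n$.

Give all later sites the weight $\lambda_j:=y(b_j)$. Their cells are empty, because on the strip
$$|a-b_i|^2-|a-b_j|^2\ge2/n-4\ell>0\qquad(i>j).$$
The weights are thus $\lambda_j$-valid, and $\alpha(\lambda_j)=j/n$. In particular, $\lambda_j$ increases with $j$.

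In passing from $j$ to $j+1$, the points above the middle half of each interval $[x_{i-1},x_i]$ move from $b_i$ to $b_{i+1}$. These points have total mass $j/(2n)$, and each moves by at least $2$. Hence the recourse is at least
$$\sum_{j=1}^{n-2}\frac jn=\Omega(n)=\Omega(\sqrt\kappa).\qquad∎$$
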